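# Score-Based GES Has Only One Conditional Dependence Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

The reframed Greedy Equivalence Search (GES) of Shen et al. (2022) replaces the graph score of standard GES by a measure of conditional dependence. We ask which measures could have come from a consistent score in the first place, and find that there is only one. Suppose that a decomposable score on $d\ge4$ variables prefers correct graphs to incorrect ones in the large sample limit. We prove that, after division by one deterministic sequence, the gain from giving a node any set of at most $d-2$ parents converges to the mutual information between the node and that set. The score may be an arbitrary function of the data: no continuity, score equivalence or population limit is assumed. The theorem covers Gaussian laws, categorical laws and a dense class of smooth densities, and both numerical restrictions are sharp. It follows that the reframing is a strict extension. We give sparse networks on which reframed GES with the dependence measure of Shen et al. evaluates $O(d^3)$ operators, whereas GES with every consistent decomposable score evaluates at least $2^{d-3}$.

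## 1 Introduction

Score-based causal discovery assigns a number to each directed acyclic graph (DAG) and searches for a graph with a high value. Its theory is usually stated for an abstract score. The optimality theorem for GES (Chickering, 2002), for instance, applies to any score that is decomposable, score equivalent and consistent. This wording suggests much freedom of design. One might hope for consistent scores built from kernels, ranks, robust losses or neural networks that behave quite differently from BIC.

Shen et al. (2022) obtain such freedom by giving up the score. Their reframed GES rates each edge operation by a measure of conditional dependence, and it is asymptotically correct for any consistently estimated measure that vanishes exactly under conditional independence. They run it with a new neural conditional dependence (NCD) measure and with the rank-based (RCD) measure of Azadkia and Chatterjee (2021). They show that a score is unnecessary. They do not ask whether one exists, that is, whether their algorithm is standard GES for a score that nobody has written down.

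In this paper we answer that question by determining the leading term of every consistent decomposable score. Our contributions are the following.

- We prove that a decomposable score which prefers correct DAGs to incorrect ones is, to first order, a multiple of the log-likelihood (Theorem 1). The restrictions on the numbers of variables and parents cannot be removed (Proposition 2).
- We deduce that conditional mutual information is the only dependence measure whose values are the increments of a function on Markov equivalence classes (Corollary 4). In particular, NCD and RCD are not of this kind.
- We construct distributions on which NCD leads the search directly to the truth, while all consistent decomposable scores take an exponentially expensive detour (Theorem 5).

## 2 Background and Related Work

### 2.1 Preliminaries and Notations

We observe $n$ i.i.d. copies of $(X_1,\dots,X_d)\sim P$. We write *w.h.p.* for "with probability tending to one as $n\to\infty$, with $P$ fixed". Juxtaposition denotes unions of index sets and tuples of variables. Shannon entropy is $H$ and mutual information is $I$.

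A DAG $\mathcal G$ with parent sets $\mathrm{Pa}_j$ is *correct* if $P$ is Markov to it. This holds exactly when $D(\mathcal G)=0$, where

$$D(\mathcal G)=\mathrm{KL}\Big(P\,\Big\|\,\prod_jP_{X_j\mid X_{\mathrm{Pa}_j}}\Big)=\mathrm{KL}\Big(P\,\Big\|\,\prod_jP_{X_j}\Big)-\sum_jI(X_j;X_{\mathrm{Pa}_j}).$$

Up to a constant, $-D(\mathcal G)$ is the best expected log-likelihood attainable with $\mathcal G$. We consider three models.

- **(G)** All nondegenerate Gaussian laws on $\mathbb R^d$.
- **(C)** All strictly positive laws on $\prod_j\{1,\dots,k_j\}$, where the $k_j$ range over a fixed unbounded set $\mathcal N\subseteq\{2,3,\dots\}$.
- **(P)** All laws on $[0,1]^d$ whose density is a strictly positive polynomial.

GES starts from the empty graph and moves between Markov equivalence classes (MECs). A forward step rates every insertion of an edge $i\to j$ into a DAG of the current class by its gain in score, and applies the best one if that gain is positive. A backward phase then deletes edges in the same way. Reframed GES rates an insertion by an estimate of a dependence measure $T(X_i,X_j\mid X_{\mathrm{Pa}_j})$. It applies the highest-rated insertion while the rating exceeds a threshold $\tau$, and then the lowest-rated deletion while the rating is below $\tau$.

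### 2.2 Related Work on Scores for Causal Discovery

The link from likelihood to mutual information goes back to Chow and Liu (1968). Cowell (2001) identifies log-score comparisons with conditional independence tests. Nandy et al. (2018) show that the gain of the penalized Gaussian likelihood is a function of the partial correlation, and use this to assemble a global score from rank correlations. Aragam (2024) extends GES to smooth nonparametric models through posterior odds. All of these start from a likelihood. We start from consistency and arrive at the likelihood.

Other work constrains scores in different ways. Geiger and Heckerman (2002) characterize priors for scores that are already marginal likelihoods. Cussens et al. (2017) study the polyhedral consequences of score equivalence. Huang et al. (2018) design kernel scores for local consistency, a weaker requirement than consistency, which we discuss in Section 4. That GES may evaluate exponentially many operators is well known (Chickering and Meek, 2015). The point of Theorem 5 is that no consistent decomposable score avoids this on our instances, while a dependence measure does.

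### 2.3 Related Work on Characterizations of Information

The closest earlier result is due to Jiao et al. (2015). They consider the reduction in Bayes risk that side information provides under a fixed loss. On alphabets of size at least three, a data processing axiom forces this reduction to be a multiple of mutual information. Fullwood (2021) characterizes mutual information by axioms that include continuity and a rule for mixtures. Both treat population functionals with a prescribed structure. Our objects are arbitrary sequences of statistics, of which only the signs of certain comparisons are known.

We use two tools from this literature. One is the entropy characterization of Aczél, Forte and Ng (1974). The other is reverse hypercontractivity (Borell, 1982; Mossel et al., 2013).

## 3 Characterizing Consistent Scores

### 3.1 Sound Scores

**Definition 1 (Decomposable score).** A score is *decomposable* if $Q_n(\mathcal G)=\sum_jq_n(j,\mathrm{Pa}_j)$, where $q_n(j,A)$ is a real measurable function of the $n$ observations of $(X_j,X_A)$. This function may depend in any way on $n$, $j$, $A$ and the marginal law of $(X_j,X_A)$. We put
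$$F_n(j;A)=q_n(j,A)-q_n(j,\emptyset).$$

Allowing dependence on the marginal law lets us treat sample scores and population scores together.

**Definition 2 (Soundness).** A score is *sound* on a model if, for every $P$ in the model, every correct $\mathcal G$ and every incorrect $\mathcal G'$, we have $Q_n(\mathcal G)>Q_n(\mathcal G')$ w.h.p.

Soundness is the first of the two conditions in Chickering's (2002) definition of a consistent score. We do not need the second, which asks that the smaller of two correct models win. Each of the three models has sound scores computed from data alone, since any consistent estimator of $I(X_j;X_A)$ can serve as $q_n(j,A)$.

### 3.2 Sound Scores Are Likelihoods

**Theorem 1.** *Let $d\ge4$, and let $Q_n$ be decomposable and sound on one of the models (G), (C), (P). There are deterministic numbers $c_n>0$ such that, for every $P$ in that model, every $j$, and every $A\not\ni j$ with $|A|\le d-2$,*
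$$\frac{F_n(j;A)}{c_n}\longrightarrow I(X_j;X_A)\quad\text{in probability.}\tag{1}$$

The sequence $c_n$ is the same for all $P$, $j$ and $A$. For DAGs in which no node has $d-1$ parents, (1) gives
$$Q_n(\mathcal G)-Q_n(\mathcal G')=c_n\big(D(\mathcal G')-D(\mathcal G)+o_p(1)\big).$$
This in turn implies soundness for such DAGs, so on them the theorem is a characterization. Soundness only says that correct graphs beat incorrect ones, yet it also fixes how incorrect graphs with different values of $D$ are ranked among themselves. Score equivalence holds automatically to first order, and sound scores can differ only in scale and in lower-order terms such as penalties.

A score that is sound on a larger model, such as all positive Lipschitz densities, is sound on (P). It therefore satisfies (1) on a uniformly dense set of densities. We do not claim (1) at the remaining densities.

The proof has three parts. Comparing suitable graphs shows that adding noise to a sample lowers $F_n$. Reverse hypercontractivity turns this statement about coupled samples into one about the distributions of $F_n$, from which we extract a deterministic limit. Finally, that limit obeys a chain rule, which identifies it. The appendix contains the proofs of all results.

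**Proposition 2.** *In each of the three models, Theorem 1 is false for $d=3$. For every $d\ge4$ it becomes false if $|A|=d-1$ is allowed.*

Model (C) uses large alphabets. Additional variables can replace them, and then parent sets of every size are covered.

**Corollary 3.** *Let local terms $q_n(j,A)$ be given for binary variables $X_1,X_2,\dots$ and all finite $A$. Suppose that on every finite set of variables the resulting score is sound for all strictly positive laws. Then (1) holds for all such laws and all $j,A$, with a single sequence $c_n$.*

## 4 Conditional Dependence Measures That Come from a Score

By a *dependence measure* we mean a family of numbers $T(X_i,X_j\mid X_K)\in[0,\infty)$, each determined by $i,j,K$ and the law of $(X_i,X_j,X_K)$, and each equal to zero exactly when $X_i\perp X_j\mid X_K$.

**Definition 3 (Integrability).** A dependence measure is *integrable* on a model if for each $P$ in the model there is a function $Q$ on DAGs, constant on MECs, that increases by $T(X_i,X_j\mid X_{\mathrm{Pa}_j})$ whenever an edge $i\to j$ is inserted.

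For an integrable measure, the population version of reframed GES is standard GES for $Q$ with a penalty of $\tau$ per edge.

**Corollary 4.** *Let $d\ge4$, and let $T$ be integrable on (G), (C) or (P). There is a constant $c>0$ such that $T(X_i,X_j\mid X_K)=c\,I(X_i;X_j\mid X_K)$ throughout that model whenever $|K|\le d-3$.*

The population quantity behind NCD is
$$S(X,Y\mid Z)=\sup_{f,g}\ \mathrm{corr}^2\big(f(X,Z)-\mathbb E[f\mid Z],\ g(Y,Z)-\mathbb E[g\mid Z]\big),$$
with the supremum over square integrable functions. Both $S$ and RCD take values in $[0,1]$, while mutual information is unbounded in each model. Hence neither is integrable.

In (G) a change of scale repairs this. There $S$ is the squared partial correlation, and $-\frac12\log(1-S)$ is the increment used by Nandy et al. (2018). In (C) and (P) no transformation of $S$ is integrable, because $I$ is not a function of $S$. To see this, take centered orthonormal functions $e_1,e_2$ under the uniform law, polynomial in the case of (P). For small $\varepsilon$, the densities
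$$1+\varepsilon e_1(x)e_1(y)\qquad\text{and}\qquad1+\varepsilon e_1(x)e_1(y)+\varepsilon e_2(x)e_2(y)$$
both have $S=\varepsilon^2$, but their mutual informations are asymptotic to $\varepsilon^2/2$ and $\varepsilon^2$.

*Remark.* It is not enough in Theorem 1 that each single insertion be judged correctly. In (C), let $-q(j,A)$ be the Bayes risk for predicting $X_j$ from $X_A$ under the Brier loss. The increments of this score form a dependence measure, so they can steer reframed GES. They are bounded, so by Theorem 1 the score is not sound. Such a criterion can guide the search, but its total cannot be trusted to compare graphs.

## 5 Comparing the Two Searches

Theorem 1 makes it possible to prove a statement about all sound scores by one computation with mutual information. Let $m\ge2$ and $d=m+2$. Let $\mathcal G^*$ have two roots $h_1,h_2$ and $m$ leaves, each leaf having both roots as its parents.

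**Theorem 5.** *There is a strictly positive categorical law $P$, Markov and faithful to $\mathcal G^*$, for which the following hold w.h.p.*

1. *Reframed GES, with any consistent estimator of $S$ and any sufficiently small $\tau>0$, inserts the $2m$ edges of $\mathcal G^*$, deletes none, and returns $\mathcal G^*$. It evaluates $O(d^3)$ operators, each with at most two conditioning variables.*
2. *GES, with any decomposable score that is sound for strictly positive categorical laws, begins by inserting $\binom m2$ false edges. Its next step evaluates at least $2^{d-3}$ distinct local terms.*

The theorem concerns the large sample limit on particular instances. It does not say that NCD is always the better guide, and it gives no bound on the sample size.

## 6 Conclusion

Decomposability and a preference for correct graphs force a score to be the likelihood to first order. The reframing of Shen et al. (2022) therefore reaches searches that no consistent decomposable score can imitate, and the difference in cost can be exponential. Two questions remain open here. One is whether (1) holds at every smooth density when the score is sound on all of them. The other is what survives when soundness is required only at faithful distributions.

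## Appendix A Proof of Theorem 1

Fix a sound decomposable score and write $F$ for $F_n$. We specify laws and graphs on subsets of the variables. The other variables are taken independent and isolated, so their local terms cancel.

### A.1 Two Comparisons

**Lemma 6.** *For disjoint indices and index sets, the following hold w.h.p.*

(i) *If $X_a\perp X_{B'}\mid X_B$ and $X_a\not\perp X_B\mid X_{B'}$, then $F(a;B')<F(a;B)$.*

(ii) *If $X_a\perp X_s\mid X_{bC}$ and $X_a\not\perp X_b\mid X_{sC}$, then*
$$F(s;aC)+F(a;C)<F(a;bC)+F(s;C).$$

*Proof.* (i) Take a complete DAG on $BB'$. Giving $a$ the parents $B$ yields a correct DAG, and giving it the parents $B'$ yields an incorrect one.

(ii) Take a complete DAG on $C$ and make all of $C$ parents of $a,b,s$. Adding $s\to b\to a$ yields a correct DAG, and adding $a\to s\to b$ yields an incorrect one. The term $F(b;sC)$ occurs in both and cancels. ∎

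### A.2 Regular Kernels

This subsection concerns (C) and (P). We use spaces $U\times[0,1]^r$ with $U$ finite, where $r=0$ in (C). Densities are taken with respect to the uniform law. A law or Markov kernel is *regular* if its density is strictly positive and polynomial in all continuous coordinates. A *state space* is a space that the model allows for a single variable.

Kernels compose from left to right. Compositions and products of regular kernels are regular. Adjoining a variable to a regular law by a regular kernel gives a regular law.

For laws of pairs, write $\nu\prec\mu$ if $\nu$ arises from $\mu$ by passing the two components independently through regular kernels, and possibly exchanging them. This relation is transitive.

On a finite set, $R_\rho$ is the kernel that keeps its input with probability $\rho\in(0,1)$ and otherwise draws a uniform value. It is regular and invertible. We use the following fact repeatedly:

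$$\text{if $K$ is regular with finite source and $M$ is a stochastic matrix near the identity, then $M^{-1}K$ is regular.}\tag{2}$$

Indeed, $M^{-1}$ is near the identity and has unit row sums, and the density of $K$ is bounded above and away from zero.

**Lemma 7.**

(a) *Every regular kernel is a composition of two regular kernels through a finite set.*

(b) *Every regular kernel is a composition of two regular kernels through a state space.*

(c) *For every regular pair law $\mu$ there are finite pair laws $\mu^-\prec\mu\prec\mu^+$ whose mutual informations are arbitrarily close to that of $\mu$.*

*Proof.* Let $b_{m,v}$, $v\in\{0,\dots,m\}^r$, be the Bernstein basis on $[0,1]^r$. For large $m$, a polynomial $p$ equals $\sum_vp_{m,v}b_{m,v}$, with $\max_v|p_{m,v}-p(v/m)|\to0$. This follows by linearity and products from the coefficients $\binom vk/\binom mk$ of $t^k$. Let $B_m$ be the kernel that sends $(u,t)$ to $(u,v)$ with probability $b_{m,v}(t)$.

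(a) Expand the density of $K$ in the continuous coordinates of its source. The coefficients are polynomial in the continuous coordinates of the target, integrate to one, and are positive for large $m$. Thus $K=B_mK'$ with $K'$ regular. By (2), $K=(B_mR_\rho)(R_\rho^{-1}K')$ is the required factorization for $\rho$ near one.

(b) By (a) we may assume that $K$ has a finite source $U$. There are regular kernels $E$ from $U$ to a state space, and $L$ back to $U$, with $EL$ arbitrarily near the identity. In (C), take an injection into a large alphabet and a left inverse. In (P), choose distinct points $t_u\in(0,1)$ and a nonnegative polynomial partition of unity $L(u\mid\cdot)$ with $L(u\mid t_u)$ near one. Then let $E(\cdot\mid u)$ be a Beta density with integer parameters concentrated near $t_u$. In both cases, mix each kernel slightly with the uniform law. Now $K=E\cdot L(EL)^{-1}K$, and (2) applies.

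(c) Let $p(u,t)$ be the density of $\mu$, where $(u,t)$ collects the coordinates of both components. Each $(m+1)^rb_{m,v}$ is a product of Beta densities. So $\mu$ is the image of the finite law $\pi_m$ with density $p_{m,v}(u)$ under a product $E\otimes E'$ of kernels that keep $u$ and draw $t$ from these Beta densities. The kernels $R_\rho E$ and $R_\rho E'$ are regular. For large $m$ and then $\rho$ near one, take
$$\mu^+=\pi_m(R_\rho^{-1}\otimes R_\rho^{-1}),\qquad \mu^-=\mu(B_mR_\rho\otimes B_mR_\rho).$$
At $\rho=1$, both have density $p(u,v/m)+o(1)$ uniformly as $m\to\infty$. Their mutual informations therefore converge to that of $\mu$, by Riemann sums. ∎

### A.3 Separating the Distributions of Local Terms

The next lemma is a form of reverse hypercontractivity. The finite case is due to Mossel et al. (2013). We include a short proof by relative entropy, an approach found in Kamath (2015).

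**Lemma 8.** *Suppose that $Z'$ is drawn from $Z$ by a regular kernel, or that $(Z,Z')$ is nondegenerate Gaussian. For every $\eta>0$ there is $\eta'>0$ with the following property. For any number $n$ of i.i.d. copies, if an event $\mathcal A$ of the copies of $Z$ and an event $\mathcal B$ of the copies of $Z'$ have probability at least $\eta$, then $\Pr(\mathcal A\cap\mathcal B)\ge\eta'$.*

*Proof.* First let $(Z,Z')$ have a strictly positive finite law $J$, with marginals $\mu,\nu$ and least entry $w$. Given laws $\mu',\nu'$, put $\varepsilon=\|\mu'-\mu\|_1+\|\nu'-\nu\|_1$.

If $\varepsilon\le w$, couple $\mu'$ and $\nu'$ by $\pi=J+(\mu'-\mu)\otimes\nu+\mu\otimes(\nu'-\nu)$. Then $\mathrm{KL}(\pi\|J)\le\chi^2(\pi\|J)\le\varepsilon^2/w$. If $\varepsilon>w$, any coupling has $\mathrm{KL}(\pi\|J)\le\log(1/w)\le\varepsilon^2/w^3$. In both cases Pinsker's inequality gives
$$\mathrm{KL}(\pi\|J)\le\kappa\big(\mathrm{KL}(\mu'\|\mu)+\mathrm{KL}(\nu'\|\nu)\big),\qquad\kappa=4/w^3.$$

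Couple $\mu^n(\cdot\mid\mathcal A)$ and $\nu^n(\cdot\mid\mathcal B)$ one coordinate at a time, applying this construction to the conditional laws given the past. By the chain rule, the coupling has divergence at most $-\kappa\log(\Pr\mathcal A\,\Pr\mathcal B)$ from $J^n$. It is supported on $\mathcal A\cap\mathcal B$, so its divergence is at least $-\log\Pr(\mathcal A\cap\mathcal B)$. Hence
$$\Pr(\mathcal A\cap\mathcal B)\ge(\Pr\mathcal A\,\Pr\mathcal B)^\kappa.\tag{3}$$
For jointly Gaussian standard vectors with cross-covariance $\rho\,\mathrm{Id}$, $0\le\rho<1$, Borell's (1982) inequality gives (3) with $\kappa=1/(1-\rho)$.

In general, realize $(Z,Z')$ as the ends of a Markov chain $Z\to U\to U'\to Z'$ in which $(U,U')$ is of one of these two kinds. For a regular kernel, apply Lemma 7(a) twice. In the Gaussian case, whiten both vectors and pad them to equal dimension with independent coordinates. Then $Z'=MZ+\text{noise}$ with $\|M\|<\rho$ for some $\rho<1$, and we take a standard vector $U=MZ/\rho+\text{noise}$ and $U'=Z'$.

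The event that $\mathcal A$ has conditional probability at least $\eta/2$ given the copies of $U$ has probability at least $\eta/2$. The same holds for $\mathcal B$ and $U'$. Conditional independence and (3) give $\eta'=(\eta/2)^{2+2\kappa}$. ∎

A *family* $f$ consists of a child $a$, a parent set $A$ with $1\le|A|\le d-2$, and a law $\mu_f$ of the pair $(X_a,X_A)$ arising in the model. We write $F(f)=F(a;A)$ and $I(f)=I(X_a;X_A)$. The family is *dependent* if $I(f)>0$.

**Lemma 9.** *Let $f,g$ be dependent families. In (C) and (P) assume $\mu_g\prec\mu_f$, and in (G) assume $I(g)<I(f)$. Then for every real sequence $t_n$,*
$$\min\{\Pr(F(f)\le t_n),\ \Pr(F(g)\ge t_n)\}\to0.$$

*Proof.* Consider (C) and (P) first. From a dependent family $(a;B)$ we allow two moves.

1. Draw $X_{B'}$ from $X_B$ by a regular kernel, with $B'$ disjoint from $aB$, and pass to $(a;B')$.
2. If $B=\{b\}$, draw $X_s$ from $X_b$ by a regular kernel, with $s\notin\{a,b\}$, and pass to $(s;a)$.

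In either move, $X_a$ is independent of the new variable given the old one. It is not independent of the old variable given the new one, because the support is a product and $p(x_a\mid x_B)$ varies with $x_B$. So each move lowers $F$ w.h.p., by Lemma 6(i) or by Lemma 6(ii) with $C=\emptyset$.

Regard the two components of the pair as tokens placed on variables. A first move puts the parent token of $f$ on a single variable, which is possible because $|A|\le d-2$. From then on, the parent token can jump to any free variable, and at each jump we choose whether the tokens exchange the roles of parent and child. Jumping out and back can exchange the roles without changing the positions. Hence all positions and roles can be reached, with each token jumping at least once. Bring the token that is to be the child of $g$ to its variable and role, bring the other to a variable not used by $g$, and finish with move 1.

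By Lemma 7(b), we can split each of the two kernels that witness $\mu_g\prec\mu_f$ into as many regular factors as its token makes jumps, passing through state spaces. All intermediate families are dependent because $g$ is. Apply the moves independently to each of the $n$ observations. This couples a sample from $\mu_f$ to a sample from $\mu_g$ through a regular kernel, in such a way that $F(g)<F(f)$ w.h.p. If both probabilities in the statement were at least $\eta$ along a subsequence, Lemma 8 would give $\Pr(F(f)\le F(g))\ge\eta'$ along it, a contradiction.

In (G), use the same itinerary, with $N$ jumps in total. Let the tokens carry the standardized child and its standardized best linear predictor. Their correlation $r_f$ satisfies $I(f)=-\frac12\log(1-r_f^2)$. Each jump replaces the carried value $W$ by $\rho W+\sqrt{1-\rho^2}\,\xi$, with fresh standard normal $\xi$ and $\rho^N=r_g/r_f<1$. At the last jump of the future child, give it the mean and variance it has in $g$. At the final jump, draw the parents of $g$ from their conditional law given that their standardized predictor equals the new value. The result has law $\mu_g$. Every jump adds nondegenerate Gaussian noise, so Lemmas 6 and 8 apply as before. ∎

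### A.4 A Functional Equation

In this subsection variables are finite-valued, and zero probabilities are allowed. We use the following result.

> **Theorem (Aczél, Forte and Ng, 1974).** Let $\Psi(X)$ be a real number that depends only on the multiset of nonzero probabilities of $X$. Suppose that $\Psi(XY)\le\Psi(X)+\Psi(Y)$ always, with equality for independent $X,Y$. Then $\Psi(X)=\beta H(X)+\beta'\log|\mathrm{supp}\,X|$ for some constants $\beta,\beta'\ge0$.

**Lemma 10.** *Let $\varphi(X;Y)\in[0,\infty]$ be a symmetric function of the law of a dependent pair. Assume the following.*

(a) *Passing a component through a stochastic matrix does not increase $\varphi$, provided the pair stays dependent.*

(b) *If the components are passed through stochastic matrices tending to the identity, the values of $\varphi$ tend to $\varphi(X;Y)$.*

(c) *If $X\not\perp Z$ and $Y\not\perp Z$, then $\varphi(X;YZ)+\varphi(Y;Z)=\varphi(Y;XZ)+\varphi(X;Z)$.*

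(d) *$\varphi$ is finite for at least one pair.*

*Then $\varphi=\alpha+\beta I$ for some $\alpha,\beta\in[0,\infty)$.*

*Proof.* Applying (a) in both directions gives $\varphi(X;YZ)=\varphi(X;Z)$ whenever $X\perp Y\mid Z$. For nonconstant $X$, put $\Phi(X)=\varphi(X;X)$. By (a), it depends only on the multiset of nonzero probabilities of $X$.

*Step 1: $\Phi(X)$ is finite for binary $X$.* Let $p$ be the law of $X$, and label its values so that it has mean zero and variance one. Let $N_\sigma$ keep its input with probability $\sigma$ and otherwise redraw it from $p$. The input and output have joint law $p(x)p(y)(1+\sigma xy)$. Let $w(\sigma)$ be the value of $\varphi$ at this law. By (a), $w$ is nondecreasing.

Take a pair $(U,V)$ with finite $\varphi$, and centered functions $e(U),e'(V)$ with $\mathbb E[ee']=1$. For small $\sigma$, the stochastic matrices $p(x)(1+\sqrt\sigma\,e(u)x)$ and $p(y)(1+\sqrt\sigma\,e'(v)y)$ carry $(U,V)$ to the law above. So $w$ is finite near zero. By Lebesgue's theorem on monotone functions, we can fix $\sigma\in(0,1)$ at which $w$ is finite and differentiable.

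Draw $Y_1,Y_2,\dots$ independently from $X$ by $N_\sigma$, and put $Z_m=(Y_1,\dots,Y_m)$. Property (c) for $(X,Y_{m+1},Z_m)$ reads
$$\varphi(X;Z_{m+1})+\varphi(Y_{m+1};Z_m)=w(\sigma)+\varphi(X;Z_m).\tag{4}$$
Since $\varphi(X;Z_1)=w(\sigma)$, all terms are finite by induction.

By Hoeffding's inequality there is an estimator of $X$ from $Z_m$ whose transition matrix is $M_m=\mathrm{Id}+O(e^{-2\gamma m})$, for some $\gamma>0$. Put $\rho_m=1-e^{-\gamma m}$. The entries of $N_{\rho_m}$ are at least $e^{-\gamma m}\min p$, so $M_m^{-1}N_{\rho_m}$ is stochastic for large $m$. Thus $Z_m$ can be processed into an output of $N_{\rho_m}$ applied to $X$. By (a),
$$\varphi(X;Z_m)\ge w(\rho_m),\qquad\varphi(Y_{m+1};Z_m)\ge w(\sigma\rho_m).$$
Now (4) and differentiability give
$$\varphi(X;Z_{m+1})-\varphi(X;Z_m)\le w(\sigma)-w(\sigma\rho_m)=O(e^{-\gamma m}).$$
Hence $\varphi(X;Z_m)$ is bounded, and so is $w(\rho_m)$. By (b), $\Phi(X)=\lim_m w(\rho_m)<\infty$.

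*Step 2: $\varphi$ is finite everywhere.* For dependent $X,Y$, property (c) for the triple $((X,Y),X,Y)$ gives
$$\Phi(XY)+\varphi(X;Y)=\Phi(X)+\Phi(Y).\tag{5}$$
A variable with $k\ge3$ values is equivalent to a dependent pair, consisting of the variable with its last two values merged and the indicator of its last value. By induction on $k$, (5) shows that $\Phi$ is finite. Then so is $\varphi$.

*Step 3: identification.* For nonconstant $Z$, (5) and (a) give
$$\Phi(XZ)+\Phi(YZ)-\Phi(XYZ)=\varphi(XZ;YZ)\ge\Phi(Z),\tag{6}$$
with equality if $X\perp Y\mid Z$. Let $B$ be an independent fair bit. By (6) with $Z=B$, the function $\Psi(X)=\Phi(XB)-\Phi(B)$ satisfies the hypotheses of the quoted theorem.

To see that $\beta'=0$, take independent fair bits $Z,\xi,\xi'$, and put $X=Z\xi$ and $Y=Z\xi'$. The equality case of (6), conditioning on $ZB$, gives $\Psi(XZ)+\Psi(YZ)=\Psi(XYZ)+\Psi(Z)$. Entropy satisfies this identity. The four supports have sizes $3,3,5,2$, and $9\ne10$, so $\beta'=0$.

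For nonconstant $X$ and $Y$, the equality case of (6) also gives
$$\Phi(XB)-\Phi(X)=\Phi(XYB)-\Phi(XY)=\Phi(YB)-\Phi(Y).$$
So $\Phi=\beta H+\alpha$ for a constant $\alpha$, and (5) gives $\varphi=\alpha+\beta I$. Finally $\alpha\ge0$, because $\varphi\ge0$ and $I$ can be arbitrarily small. ∎

### A.5 Completing the Proof

**Passing to a limit.** By Lemma 6(i) with $B'=\emptyset$, we have $F(f)>0$ w.h.p. for every dependent family. Fix one such family $f_0$, and let $c_n$ be a median of $F(f_0)$. It is positive for large $n$, and we set $c_n=1$ for the other $n$.

Fix a free ultrafilter on $\mathbb N$. The laws on $[-\infty,\infty]$ form a weakly compact set, so the law of $F(f)/c_n$ has a limit along the ultrafilter. For dependent $f$, let $\ell(f)\le u(f)$ be the least and greatest points of the support of this limit. They lie in $[0,\infty]$, and $\ell(f_0)\le1\le u(f_0)$. The portmanteau theorem gives two rules.

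- **(R1)** Under the hypotheses of Lemma 9, $u(g)\le\ell(f)$. Otherwise choose $\ell(f)<t<u(g)$, and $t_n=tc_n$ contradicts the lemma.
- **(R2)** If $\sum_iF(g_i)<\sum_kF(f_k)$ w.h.p. for finitely many dependent families, then $\sum_i\ell(g_i)\le\sum_ku(f_k)$.

We claim that there are $\alpha,\beta\in[0,\infty)$ with
$$\ell(f)=u(f)=\alpha+\beta I(f)\quad\text{for all dependent }f.\tag{7}$$

**Proof of (7) in (C) and (P).** For a dependent finite pair law $\mu$, define
$$\varphi(\mu)=\sup\{u(g):g\text{ a dependent family},\ \mu_g\prec\mu\}.$$
The set is nonempty, because $R_\rho\otimes R_\rho$ preserves dependence and factors through state spaces. By (R1) and transitivity, for dependent finite $\nu$ and $\mu$,
$$\nu\prec\mu_f\ \Rightarrow\ \varphi(\nu)\le\ell(f),\qquad\quad\mu_f\prec\mu\ \Rightarrow\ u(f)\le\varphi(\mu).\tag{8}$$

We check the hypotheses of Lemma 10. Symmetry is built into $\prec$. Property (a) holds because a stochastic matrix followed by a regular kernel is regular. For (b), let $\mu_k$ be the processed laws. By (2), $\mu_g\prec\mu$ implies $\mu_g\prec\mu_k$ for large $k$, so $\liminf\varphi(\mu_k)\ge\varphi(\mu)$, and (a) gives the reverse bound. Property (d) follows from Lemma 7(c), (8) and $\ell(f_0)\le1$.

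Property (c) follows from (a) if $X\perp Y\mid Z$, so assume $I(X;Y\mid Z)>0$. Let $X',Y',Z'$ be obtained from $X,Y,Z$ by independent applications of $R_\rho$. By Lemma 7(b), realize them through chains of regular kernels
$$X\to X_b\to X_s\to X',\qquad Y\to X_a\to Y',\qquad Z\to X_c\to Z',$$
where $a,b,c,s$ are four distinct variables. The law of these four is regular, and $X_a\perp X_s\mid X_{bc}$. Moreover,
$$I(X_a;X_b\mid X_c)\ge I(X';Y'\mid X_c)\ge I(X';Y'\mid Z)-H(Z\mid X_c)\ge I(X';Y'\mid Z)-H(Z\mid Z').$$
The right side is positive for $\rho$ near one. Then $p(x_a\mid x_b,x_c)$ varies with $x_b$, and so $X_a\not\perp X_b\mid X_{sc}$.

Apply Lemma 6(ii) with $C=\{c\}$. Its four families are dependent, since $R_\rho$ is invertible. By (R2) and (8),
$$\varphi(X';Y'Z')+\varphi(Y';Z')\le\varphi(Y;XZ)+\varphi(X;Z).$$
Letting $\rho\to1$ and using (b) gives one inequality in (c). Exchanging $X$ and $Y$ gives the other.

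Lemma 10 now yields $\varphi=\alpha+\beta I$. Together with (8) and Lemma 7(c), this proves (7).

**Proof of (7) in (G).** For $t>0$, put $\psi(t)=\sup\{u(g):0<I(g)<t\}$. This function is nondecreasing and left-continuous. By (R1),
$$\psi(I(f))\le\ell(f)\le u(f)\le\psi(t)\quad\text{for }t>I(f).\tag{9}$$

Given $x,y,t>0$, take a Gaussian triple with $I(X;Z)=x$, $I(Y;Z)=y$ and $I(X;Y\mid Z)=t$. Obtain $X_b,X_a,X_c$ from $X,Y,Z$ respectively, and $X_s$ from $X_b$, by adding small independent Gaussian noises. Lemma 6(ii) applies with $C=\{c\}$. As the noise vanishes, the informations of its four families tend, from strictly below, to $x+t$, $y$, $y+t$ and $x$. Hence (R2), (9), left-continuity and the symmetry in $x,y$ give
$$\psi(x+t)+\psi(y)=\psi(y+t)+\psi(x).$$

We have $\psi(I(f_0))\le1$. Taking $y=t=I(f_0)/2$ gives $\psi(x+t)\le\psi(x)+1$, so $\psi$ is finite everywhere. The increment $\psi(x+t)-\psi(x)$ then does not depend on $x$. It is additive in $t$ and nonnegative, so it equals $\beta t$. Thus $\psi(t)=\alpha+\beta t$, and (9) proves (7).

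**The constant $\alpha$ vanishes.** In (C) and (P), take the density $1+\varepsilon e(x_c)(e(x_a)+e(x_b))$, with $e$ centered and nonconstant, and polynomial in (P). In (G), take $X_c=\varepsilon(X_a+X_b)+\xi$ with $X_a,X_b,\xi$ independent standard normal.

The DAG $a\to c\leftarrow b$ is correct and $a\leftarrow c\to b$ is not. So $F(a;c)+F(b;c)<F(c;ab)$ w.h.p., and all three families are dependent. By (R2) and (7), $2\alpha\le\alpha+\beta I(X_c;X_{ab})$. Letting $\varepsilon\to0$ gives $\alpha=0$.

The choice of $c_n$ now forces $\beta=1/I(f_0)$. The limit law is therefore the same point mass for every free ultrafilter, so $F(f)/c_n\to I(f)/I(f_0)$ in probability. Replacing $c_n$ by $c_n/I(f_0)$ proves (1) for dependent families.

**Independent families.** Suppose $X_a\perp X_A$, and choose $s\notin aA$. Within the model, draw $X_s$ from $X_a$ so that $0<I(X_a;X_s)<\varepsilon$. Lemma 6(i) gives $F(a;A)<F(a;s)$ w.h.p.

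A complete DAG on $A$, with $a$ and $s$ isolated, is incorrect. It becomes correct when we give $a$ the parents $A$ and add $a\to s$. So $F(a;A)>-F(s;a)$ w.h.p. By the dependent case, $|F(a;A)|<\varepsilon c_n$ w.h.p. Since $\varepsilon$ is arbitrary, Theorem 1 follows. ∎

## Appendix B Remaining Proofs

### B.1 Proof of Proposition 2

Let $d=3$ and $t_{ij}=I(X_i;X_j)^2$. Let $M$ be the sum of the two largest $t_{ij}$ plus the smallest of the three numbers $I(X_i;X_j\mid X_k)$. Put
$$q(i,\emptyset)=0,\qquad q(i,j)=t_{ij},\qquad q(k,ij)=M-t_{ij}.$$
We check that every DAG has score at most $M$, with equality exactly when it is correct.

- A complete DAG scores $M$, and the collider $i\to k\leftarrow j$ scores $M-t_{ij}$.
- A chain or fork with middle node $k$ scores $t_{ik}+t_{jk}\le M$. Equality holds exactly when $t_{ij}$ is smallest and some conditional mutual information vanishes. The difference $I(X_i;X_j\mid X_k)-I(X_i;X_j)$ is the same for all three pairs, so this is equivalent to $X_i\perp X_j\mid X_k$.
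- A DAG with at most one edge is a subgraph of a chain. It is correct exactly when that chain is correct and the omitted $t$'s vanish.

The score is thus sound, and it violates (1) because $I^2$ is not proportional to $I$.

For $d\ge4$, start from $q(j,A)=I(X_j;X_A)$. If no two variables are independent given all the others, add $1$ to every term with $|A|=d-1$. For such a law, a sink of any correct DAG has $d-1$ parents, and no DAG has two such nodes. So the score stays sound. The smaller parent sets force $c_n\to1$, and (1) fails for $|A|=d-1$. ∎

### B.2 Proof of Corollary 3

Given $j$ and $A$, choose $d\ge\max(4,|A|+2)$ with $jA\subseteq\{1,\dots,d\}$. Split the positive integers into $d$ infinite sets with least elements $1,\dots,d$. The first $k$ variables of one set form a block with $2^k$ values.

Expand a DAG on $d$ blocks by making each block complete in increasing order, and replacing each edge by all edges between the two blocks. This preserves correctness and incorrectness. The scores of the expanded DAGs therefore define a sound decomposable score on (C) with $\mathcal N=\{2,4,8,\dots\}$.

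Theorem 1, read at blocks of size one, gives (1) with a sequence $c_n^{(d)}$. Evaluating $F_n(1;2)$ at one dependent law shows that $c_n^{(d)}/c_n^{(4)}\to1$. ∎

### B.3 Proof of Corollary 4

Normalize $Q$ to vanish at the empty graph. Inserting the parents of each node in increasing order shows that $Q$ is decomposable, with terms that do not depend on $n$ or on the sample.

Complete a DAG $\mathcal G$ along a topological order. The increments are nonnegative. By the chain rule for conditional independence, they all vanish exactly when each node is independent of its earlier nonparents given its parents, that is, when $\mathcal G$ is correct. All complete DAGs are Markov equivalent and so have the same value. Hence $Q$ is sound.

In Theorem 1 the numerators now do not depend on $n$. So $c_n$ tends to some $c\in(0,\infty)$, and $F(j;A)=cI(X_j;X_A)$. Subtract the identities for $A=iK$ and $A=K$. ∎

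### B.4 Proof of Theorem 5

For finite variables, $S(X,Y\mid Z)$ is the maximum over $z$ of the squared maximal correlation of $X$ and $Y$ given $Z=z$. The upper bound is Cauchy–Schwarz, and functions supported at one value of $z$ attain it. Maximal correlation is the second singular value of the normalized joint probability matrix, so $S$ is continuous on strictly positive laws.

Our variables will be tuples of independent layers. Conditional mutual information is then the sum of its values in the layers. The measure $S$ is the maximum of its values, because the maximal correlation of a product of independent pairs is the largest of their maximal correlations (Witsenhausen, 1975).

**Layers $1,\dots,m$.** In layer $j$, the roots carry independent bits $a,b$ with mean $\eta p_j$, where $p_j=4^{-j}$ and $0<\eta<1$. Leaf $j$ carries a bit $c$ with $\Pr(c=1\mid a,b)=(\eta+a+b)/3$. The other leaves carry nothing.

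As $\eta\to0$, the entropy of this layer tends to zero. We have $S(a,b)=0$ and
$$S(a,c)\to x_j:=\frac{p_j}{3(1+2p_j)},\qquad S(a,c\mid b)\to y_j:=\frac{p_j}{3(1+p_j)},\qquad S(a,b\mid c)\to z_j:=\frac{p_j^2}{(1+p_j)^2},$$
and symmetrically in $a,b$. The first two limits follow from $\mathrm{corr}^2(a,c)=\mathrm{Var}(a)/(9\,\mathrm{Var}(c))$, applied unconditionally and given $b=0$. For the third, the law of $(a,b)$ given $c=1$ tends to the law with weights $1,p_j,p_j,0$ on $00,10,01,11$. The correlations given $b=1$ or $c=0$ tend to zero. Since $p_j\le1/4$ and $p_{j+1}=p_j/4$,
$$y_j>x_j>\max(z_j,y_{j+1}).\tag{10}$$

**Layer 0.** The roots carry independent fair signs with product $W$. The leaves carry signs that are independent given the roots, each with conditional mean $\delta W$. Fix $\delta\in(0,1)$ so small that every value of $S$ in this layer is below $x_m/2$.

In this layer, each root is independent of the whole vector of leaves. Given any set of other leaves, two leaves have conditional covariance $\delta^2$ times the conditional variance of $W$, which is positive. So all these conditional mutual informations between leaves are at least some $\gamma>0$.

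**The best insertions for $S$.** Let $\mathcal G_j$ consist of the edges of $\mathcal G^*$ into leaves $1,\dots,j$. It is alone in its MEC. If a DAG contains $\mathcal G_j$, then layers $1,\dots,j$ are Markov to it and contribute zero to every insertion.

Take $\eta$ small. At $\mathcal G_{j-1}$, the roots and leaf $j$ have no parents. By (10), the insertions that join a root $h$ to leaf $j$ strictly beat all others. The resulting MEC has two members, which differ in the orientation of the new edge.

At this MEC, a value near $y_j$ is attained only by an insertion between leaf $j$ and the other root $h'$ that conditions on $h$. The only such insertion is $h'\to j$, in the member containing $h\to j$. By (10) it strictly beats all others, and it produces $\mathcal G_j$.

**The best insertions for $I$.** Consider a MEC in which both roots are isolated. An insertion involving a root gets nothing from layer 0, so its conditional mutual information is below $\gamma/2$ for small $\eta$. An insertion between two leaves has conditional mutual information at least $\gamma$. Such an insertion is available until all leaves are adjacent.

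**Conclusion.** Fix $\eta$ so that these finitely many strict comparisons hold. The law is strictly positive and Markov to $\mathcal G^*$. On fixed alphabets, almost every choice of conditional probability tables for a DAG is faithful to it (Meek, 1995). By continuity, we can therefore perturb the law to a faithful $P$ while keeping all the strict comparisons.

Let $\tau$ be smaller than every positive value of $S$ under $P$. Then w.h.p. reframed GES passes through $\mathcal G_0,\mathcal G_1,\dots,\mathcal G_m=\mathcal G^*$ in $2m$ steps. At $\mathcal G^*$ every insertion has value zero and every deletion has value above $\tau$, so the search stops. Each MEC visited has at most two members, with at most two parents per node. There are thus $O(d)$ steps with $O(d^2)$ operators each, which proves part 1.

While the roots are isolated, every parent set that GES evaluates has at most $m=d-2$ elements. By Theorem 1, GES with a sound score w.h.p. keeps choosing insertions between leaves, each with positive gain, until all $\binom m2$ pairs are adjacent. In the resulting MEC, every set $K$ of other leaves is the parent set of leaf 1 in some member. Rating the insertions $h_1\to1$ requires $q_n(1,K\cup\{h_1\})$ for all $2^{m-1}=2^{d-3}$ such sets. This proves part 2. ∎
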